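# Hot Samples Beat Clean Ones: Entropy Estimation via Temperature Ladders

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is determined by its high-temperature samples, so enough hot data can catch up with clean data. We ask whether hot data can also overtake it. Estimating the entropy of a next-token distribution on $k$ tokens takes $\Theta(k/\log k)$ clean samples. We show that $\sqrt k\,(\log k)^{2+o(1)}$ samples suffice when they are drawn at temperatures between $2$ and $4$, with no logits and no clean sample. More generally, if the temperature cannot go below an integer $T\ge2$, the optimal cost for accuracy $\varepsilon$ is $k^{1-1/T}(\varepsilon^{-1}\log k)^{2+o(1)}$. The saving comes from combining temperatures. Our estimator uses about $\log_2\log k$ of them, and we prove that a fixed set of temperatures must have size $\Omega(\log\log k)$ to give any polynomial saving.

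## 1 Introduction

Text sampled at a high temperature looks like a corrupted version of ordinary text. Daras et al. (2026) motivate their fine-tuning method, Ambient SFT, with an oracle model that can be observed only through this corruption. Their Theorem 3.1 shows that the hot conditionals determine the clean ones. On this view, hot samples are a substitute for clean samples, and the price is that more of them may be needed.

We ask the opposite question: *can an oracle that only runs hot reveal a property of the clean distribution faster than clean samples do?* This would be impossible for noise added by a known channel, because a learner holding clean samples could add the noise itself. Tempering is nonlinear in the distribution, so that argument does not apply.

We study the Shannon entropy. It is the smallest achievable value of the training loss, and it enters the rule by which Daras et al. choose a temperature for each data source. Its cost under clean sampling is also known, up to constants. Our contributions are:

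- We introduce the *temperature ladder*, an estimator that only counts repeated tokens. However high the oracle's lowest temperature is, the ladder needs polynomially fewer samples than every estimator based on clean data.
- We prove that the ladder is optimal at every integer $T\ge2$, including the exponents of $\log k$ and $\varepsilon$. We also show that the exponent $1-1/T$ is unattainable at every non-integer $T>2$.
- We prove that $\Theta(\log\log k)$ temperatures are necessary and sufficient for a polynomial saving.

| Available temperatures | Queries for fixed accuracy |
|---|---|
| $1$ only (previously known) | $\Theta(k/\log k)$ |
| a fixed set of $o(\log\log k)$ values in $[1,\infty)$ | at least $k^{1-o(1)}$ |
| $[T,\infty)$, with $1\le T\le2$ | $\widetilde\Theta(\sqrt k)$ |
| $[T,\infty)$, with integer $T\ge2$ | $k^{1-1/T}(\log k)^{2+o(1)}$ |

## 2 Background

**Notation.** Let $V$ be a vocabulary of size $k$. Fix a prefix, and let $p$ be the unknown next-token distribution, which has full support. Its entropy is $H(p)=-\sum_y p(y)\log p(y)$. Logarithms without a subscript are natural. Throughout, $0<\varepsilon\le1/2$ and $\Lambda=(\log k)/\varepsilon$.

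**Tempered distributions.** For $\beta>0$, put
$$
f(\beta)=\log\sum_y p(y)^\beta,\qquad q_\beta(y)=p(y)^\beta e^{-f(\beta)} .
$$
Thus $q_\beta$ is the model at temperature $1/\beta$. The function $f$ is convex, $f(1)=0$, and $H(p)=-f'(1)$.

**Estimating entropy from clean data.** An estimator $\widehat H$ is *$\varepsilon$-accurate* if $|\widehat H-H(p)|\le\varepsilon$ with probability at least $2/3$, for every $p$. With samples from $p$, the optimal sample size is $\Theta\big(k/(\varepsilon\log k)+\Lambda^2\big)$ (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016).

## 3 Method and Theoretical Results

**Problem setting.** A query names a temperature $1/\beta$ and returns one independent token from $q_\beta$. No probabilities are revealed. Let $n_T(k,\varepsilon)$ be the smallest worst-case number of queries made by an $\varepsilon$-accurate estimator that uses only temperatures at least $T$. The estimator may choose them adaptively.

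### 3.1 The temperature ladder

The estimator is built from two kinds of measurement.

**Collisions at one temperature.** The log-probability that $m$ samples from $q_\beta$ all agree is
$$
C_m(\beta)=\log\sum_yq_\beta(y)^m=f(m\beta)-mf(\beta).
$$

**Collisions across temperatures.** For $a<b\le2a$, let
$$
A(a,b)=f(a)+f(b)-2f\big(\tfrac{a+b}2\big)\ge0 .
$$
Every token satisfies
$$
q_{(a+b)/2}(y)^2=e^{A(a,b)}\,q_a(y)\,q_b(y). \tag{1}
$$
So $e^{A(a,b)}$ is a ratio of two collision rates. Since (1) holds token by token, the ratio is unchanged if tokens are reweighted. We use this freedom to control the variance caused by frequent tokens.

**The ladder.** Fix an integer $m\ge2$, and set
$$
\beta_j=\frac{1-2^{-j}}m\quad(j\ge1),\qquad A_j=A(\beta_{j-1},1/m)\quad(j\ge2).
$$
Each $\beta_j$ with $j\ge 2$ is the midpoint of $\beta_{j-1}$ and $1/m$. For $m=2$, the temperatures are $4,\frac83,\frac{16}7,\dots$, together with their limit $2$. The measurements telescope to the identity
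$$
f(1-2^{-j})=C_m(\beta_j)-(1-2^{-j})\,C_m(1/m)-m2^{-j}\Big[C_2(\beta_1)+\sum_{i=2}^j2^{i-1}A_i\Big]. \tag{2}
$$
The left side describes the model near temperature $1$. The right side needs only samples at temperatures in $[m,2m]$.

**The estimator.** Put
$$
j_0=\lceil\log_2(4\log k)\rceil,\qquad d=\big\lceil\sqrt{2\log_2(8\Lambda)}\,\big\rceil,\qquad J=j_0+d-1 .
$$
For $j_0\le j\le J$, estimate the terms on the right of (2) as in Lemmas A.1 and A.2, and call the resulting value $\widehat f_j$. Return the Richardson extrapolation
$$
\widehat H=\sum_{j=j_0}^Jw_j\,2^j\big(e^{\widehat f_j}-1\big),\qquad w_j=\prod_{\substack{j_0\le i\le J\\ i\ne j}}\frac1{1-2^{i-j}} . \tag{3}
$$

### 3.2 Theoretical analysis

All proofs are in Appendix A.

#### 3.2.1 High-temperature data can be more informative

**Theorem 3.1 (Entropy from hot samples).** *Fix an integer $m\ge2$, and let $k\ge3$. The temperature ladder is $\varepsilon$-accurate with*
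$$
O_m\Big(k^{1-1/m}\,\Lambda^2\,2^{O(\sqrt{\log\Lambda})}\Big)
$$
*queries. It uses $\log_2\log k+O(\sqrt{\log\Lambda})$ temperatures, all in $[m,2m]$ and all fixed in advance.*

Taking $m=\max\{2,\lceil T\rceil\}$ gives a polynomial improvement on $k/\log k$ for every fixed $T$ and $\varepsilon$.

The result extends from one prefix to an autoregressive model on $V^l$. Here a query names a prefix as well as a temperature.

**Corollary 3.2 (Autoregressive models).** *Fix an integer $m\ge2$, and allow only temperatures in $[m,2m]$.*

*(a) Given independent prefixes from any distribution $\mu$, the average predictive entropy $\mathbb E_{\mathbf x\sim\mu}H(p(\cdot\mid\mathbf x))$ can be estimated within $\varepsilon$, with probability $2/3$, from $k^{1-1/m}\Lambda^{4+o(1)}$ queries.*

*(b) With no prefixes supplied, the same holds for the entropy per token of the whole clean model, at an additional expected cost of $O_m(l\,k^{1-1/m}\Lambda^2)$ queries.*

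#### 3.2.2 Optimality

**Theorem 3.3 (Lower bounds).** *There is an absolute constant $c>0$ such that the following hold for all large $k$.*

*(a) For every $T\ge1$, $\;n_T(k,\varepsilon)\ge c\,k^{1-1/T}\Lambda^2$.*

*(b) Every $\varepsilon$-accurate estimator needs $c\sqrt k$ queries, even if all positive temperatures are available.*

*(c) For each fixed non-integer $T>2$, there is $c_T>0$ such that $n_T(k,\varepsilon)\ge k^{1-1/T+c_T}$. Moreover, $n_{5/2}(k,\varepsilon)\ge k^{5/8-o(1)}$.*

Theorem 3.1 and part (a) give, for every integer $T\ge2$,
$$
\boxed{\,n_T(k,\varepsilon)=k^{1-1/T}\Big(\frac{\log k}{\varepsilon}\Big)^{2+o(1)}\,}
$$
as $k\to\infty$, uniformly in $\varepsilon$. By part (b), temperatures below $2$, including temperature $1$, save at most a polylogarithmic factor at fixed accuracy. Part (c) shows that the restriction to integers cannot be removed. At $T=2.5$, the default in the instruction-tuning experiments of Daras et al., the exponent of $k$ lies between $5/8$ and $2/3$.

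#### 3.2.3 How many temperatures are needed?

The ladder grows with the vocabulary, and one might hope to replace it with a few well-chosen temperatures. This is impossible, even if they are tuned to $k$ and include temperature $1$.

**Theorem 3.4 (Few temperatures give no polynomial saving).** *For every $\gamma\in(0,1)$, there is $c_\gamma>0$ such that the following holds for all large $k$. Let $\mathcal T\subset[1,\infty)$ be any set of at most $c_\gamma\log\log k$ temperatures. For every estimator making at most $k^{1-\gamma}$ adaptive queries at temperatures in $\mathcal T$, there is a $p$ with*
$$
\Pr\big(|\widehat H-H(p)|>\sqrt{\log k}\,\big)>1/3 .
$$

The obstruction is arithmetic. By Dirichlet's theorem, a small set of inverse temperatures lies close to a coarse grid, and so do its short sums. Collisions reveal only differences of the form $f(\sum_i b_i)-\sum_if(b_i)$. These differences do not change if $f$ is tilted by the same slope around every grid point, but $f'(1)$ does change. The proof realizes such a tilt with two families of distributions. The ladder escapes the obstruction because repeated bisection forces the grid to be fine.

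## 4 Related Work

The oracle comes from Daras et al. (2026), who prove identifiability at a single temperature. A related problem is to *generate* clean samples from hot ones. Shao et al. (2025) give an exact method. For integer temperatures, the preprint *Exact Probability Powering from Samples Alone at the Collision Scale* attains the optimal cost, and we use it in Corollary 3.2(b). Feeding such generated samples to a classical entropy estimator would still require $\Omega(k/\log k)$ of them.

The $k/\log k$ barrier is known to fall under other oracles. These reveal probabilities (Batu et al., 2005; Canonne and Rubinfeld, 2014), condition on chosen subsets (Chakraborty et al., 2016), or allow quantum queries (Li and Wu, 2019). Temperature schedules are standard in partition-function estimation (Štefankovič et al., 2009), where the energy of each sample is observed. In our setting that would mean seeing its logit. To our knowledge, Theorem 3.1 is the first polynomial saving that uses only token identities and a choice of temperature.

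Several of our tools are borrowed. Lemma A.1 is the known collision bound for integer-order Rényi entropy (Acharya et al., 2017). Extrapolating to Shannon entropy from orders near $1$ was developed for data streams by Harvey et al. (2008). The free weights in Lemma A.2 are in the spirit of bridge sampling (Meng and Wong, 1996). The last step of Theorem 3.4 is the standard method of Poisson moment matching (Raskhodnikova et al., 2009; Wu and Yang, 2016), and its starting measures resemble the discrete lognormal laws with equal moments of Leipnik (1981). The new ingredients are the ladder identity (2), the $\sqrt k$ bound across temperatures, and the Diophantine lower bound.

## 5 Conclusion and Future Work

For entropy estimation, high-temperature samples are polynomially more informative than clean ones, provided that order $\log\log k$ temperatures are combined. The comparison is asymptotic and worst-case. We ran no experiments and claim no gain at current vocabulary sizes.

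Three questions remain open: the exact exponent at non-integer $T>2$, the logarithmic factors for $T<2$, and whether Theorem 3.4 still holds when the set $\mathcal T$ is itself chosen adaptively.

## References

- J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.
- T. Batu, S. Dasgupta, R. Kumar, R. Rubinfeld. The complexity of approximating the entropy. *SIAM J. Comput.*, 2005.
- C. Canonne, R. Rubinfeld. Testing probability distributions underlying aggregated data. *ICALP*, 2014.
- S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. *SIAM J. Comput.*, 2016.
- G. Daras, M. Papachristou, A. Klivans, A. Torralba, C. Daskalakis. Ambient LLMs: Data-efficient supervised fine-tuning via temperature matching. arXiv:2611.23229, 2026.
- *Exact Probability Powering from Samples Alone at the Collision Scale.* arXiv:2612.47133.
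- N. Harvey, J. Nelson, K. Onak. Sketching and streaming entropy via approximation theory. *FOCS*, 2008.
- J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- R. Leipnik. The lognormal distribution and strong non-uniqueness of the moment problem. *Theory Probab. Appl.*, 1981.
- T. Li, X. Wu. Quantum query complexity of entropy estimation. *IEEE Trans. Inf. Theory*, 2019.
- X.-L. Meng, W. H. Wong. Simulating ratios of normalizing constants via a simple identity. *Statistica Sinica*, 1996.
- S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
- C. Shao, D. Li, F. Meng, J. Zhou. Continuous autoregressive language models. arXiv:2510.27688, 2025.
- D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *J. ACM*, 2009.
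- G. Valiant, P. Valiant. Estimating the unseen. *STOC*, 2011.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

## A Theory

### A.1 Proof of Theorem 3.1

A *batch* from $q$ consists of a $\mathrm{Poi}(n)$ number of samples. Its token counts are independent, with laws $\mathrm{Poi}(nq(y))$.

In each of the next two lemmas, it suffices to succeed with probability $0.8$ using a bounded number of batches. Aborting when the sample size exceeds $100$ times its mean then makes the budget deterministic, and a median of $O(\log(1/\alpha))$ repetitions reduces the failure probability to $\alpha$. Undefined or aborted estimates are set to $0$. Let $0<\eta\le1$ and $0<\alpha<1/2$.

**Lemma A.1 (One temperature).** *$C_m(\beta)$ can be estimated within $\eta$, with probability $1-\alpha$, from $O_m(k^{1-1/m}\eta^{-2}\log(1/\alpha))$ samples of $q_\beta$.*

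*Proof.* Take $m$ batches with counts $N_{y,1},\dots,N_{y,m}$. Put $x_y=nq_\beta(y)$ and $U=\sum_y\prod_iN_{y,i}$. Then $\mathbb EU=\|x\|_m^m=n^me^{C_m(\beta)}$, and
$$
\operatorname{Var}U=\sum_y\big[(x_y+x_y^2)^m-x_y^{2m}\big]\le\sum_{i=1}^m\binom mi\|x\|_m^{2m-i}.
$$
Hölder's inequality gives $\|x\|_m\ge nk^{1/m-1}$. Hence $\operatorname{Var}U/(\mathbb EU)^2\le2^mk^{1-1/m}/n$ whenever $n\ge k^{1-1/m}$. By Chebyshev's inequality, $\log(U/n^m)$ has the required accuracy for some $n=O_m(k^{1-1/m}\eta^{-2})$. ∎

**Lemma A.2 (Three temperatures).** *If $a<b\le2a$, then $A=A(a,b)$ can be estimated within $\eta$, with probability $1-\alpha$, from $O(\sqrt k\,\eta^{-2}\log(1/\alpha))$ samples of $q_a$, $q_b$ and $q_{(a+b)/2}$.*

*Proof.* Let $n\ge\sqrt k$. Suppressing the token index, write
$$
x=nq_a,\quad x'=nq_b,\quad z=nq_{(a+b)/2},\quad t=x+x'+z,\qquad I=\sum_y\frac{xx'}{1+t}.
$$

*A lower bound on $I$.* Put $\theta=a/b\in[1/2,1)$. Then
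$$
\frac{q_b(y)}{q_a(y)}=q_b(y)^{1-\theta}\sum_{y'}q_b(y')^\theta\le k^{1-\theta}q_b(y)^{1-\theta}.
$$
So this ratio is at most $\sqrt k$ for every $y$, and its sum over $y$ is at most $k$. By Cauchy–Schwarz and $\sum_yt=3n$,
$$
\frac1I\le\sum_yq_b^2\,\frac{1+t}{xx'}=\frac1{n^2}\sum_y\frac{q_b}{q_a}(1+t)\le\frac k{n^2}+\frac{3\sqrt k}n\le\frac{4\sqrt k}n. \tag{4}
$$

*The statistic.* Pool one pilot batch from each of the three distributions, obtaining counts $M\sim\mathrm{Poi}(t)$. Give each token the weight $h=1/(1+M)$. Take four fresh batches, with counts $N,N',K,K'$ of means $x,x',z,z$, and set
$$
U=\sum_yhNN',\qquad W=\sum_yhKK'.
$$
Let $u=\sum_yhxx'$ and $v=\sum_yh^2xx'(1+t)$. By (1), $z^2=e^Axx'$. Conditionally on the pilot, $U$ and $W$ therefore have means $u$ and $e^Au$. Their conditional variances are
$$
\sum_yh^2xx'(1+x+x')\le v,\qquad\sum_yh^2z^2(1+2z)\le2e^Av .
$$
Since $A\ge0$, both conditional relative variances are at most $2v/u^2$.

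*The effect of the pilot.* We have $h\le1$ and $h^2\le2/((M+1)(M+2))$. Hence
$$
\mathbb Eh^2\le\min\{1,2/t^2\}\le6/(1+t)^2,
$$
and so $\mathbb Ev\le6I$. Cauchy–Schwarz also gives
$$
I^2\le u\sum_y\frac{xx'(1+M)}{(1+t)^2}.
$$
The last sum has mean $I$, so $\mathbb E[1/u]\le1/I$.

By Markov's inequality, with probability at least $0.98$ both $v\le600I$ and $1/u\le100/I$ hold. On this event, (4) gives $2v/u^2=O(\sqrt k/n)$. Take $n$ to be a large constant times $\sqrt k/\eta^2$. By Chebyshev's inequality, with conditional probability at least $0.9$, both $U$ and $W$ are within a factor $1\pm\eta/4$ of their means. Then $|\log(W/U)-A|\le\eta$. ∎

*Proof of Theorem 3.1.*

*The identity (2).* Put $g_j=f(\beta_j)-(1-2^{-j})f(1/m)$. The definitions give $2g_1=-C_2(\beta_1)$ and $g_{j-1}-2g_j=A_j$. Therefore
$$
2^jg_j=-C_2(\beta_1)-\sum_{i=2}^j2^{i-1}A_i .
$$
Since $f(1)=0$, we have $mf(1/m)=-C_m(1/m)$. It follows that
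$$
f(1-2^{-j})=C_m(\beta_j)+mf(\beta_j)=C_m(\beta_j)-(1-2^{-j})C_m(1/m)+mg_j,
$$
which is (2).

*Extrapolation error.* The function $S(z)=\big(\sum_yp(y)^{1-z}-1\big)/z$ is entire, and $S(0)=H(p)$. Put $\rho=1/\log k<1$. For $|z|\le\rho$,
$$
\Big|\sum_yp(y)^{1-z}\Big|\le\sum_yp(y)^{1-\rho}\le k^\rho=e. \tag{5}
$$
Thus $|S|\le4\log k$ on the circle $|z|=\rho$.

The $w_j$ are the Lagrange weights at $0$ for the nodes $\delta_j=2^{-j}$, $j_0\le j\le J$. By the residue theorem,
$$
S(0)-\sum_jw_jS(\delta_j)=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{S(z)}z\prod_j\frac{\delta_j}{\delta_j-z}\,dz .
$$
Because $\delta_{j_0+i}\le2^{-i}\rho/4$, the modulus of this integral is at most
$$
4\log k\prod_{i=0}^{d-1}\frac{2^{-i}}3\le4\cdot2^{-d^2/2}\log k\le\frac\varepsilon2 .
$$

*Statistical error.* At most $2J+1$ distinct measurements occur in (2) for $j_0\le j\le J$. Estimate each of them with
$$
\eta=\frac{\varepsilon2^{-J}}{96(m+2)},\qquad\alpha=\frac1{3(2J+1)} .
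$$
All estimates succeed with probability at least $2/3$. The absolute values of the coefficients in (2) sum to at most $m+2$, so $|\widehat f_j-f(1-\delta_j)|\le(m+2)\eta$. By (5),
$$
|e^{\widehat f_j}-e^{f(1-\delta_j)}|\le6(m+2)\eta .
$$
Also $|w_j|\le\prod_{i\ge1}(1-2^{-i})^{-1}<4$. Hence (3) differs from $\sum_jw_jS(\delta_j)$ by at most $48(m+2)2^J\eta=\varepsilon/2$. So $|\widehat H-H(p)|\le\varepsilon$.

*Cost.* We have $\eta^{-2}=O_m(\Lambda^24^d)$, $d=O(\sqrt{\log\Lambda})$ and $J=O(\log\Lambda)$. The two lemmas give $O_m(k^{1-1/m}\Lambda^24^dJ\log J)$ queries, as claimed. Only the $J+1$ inverse temperatures $\beta_1,\dots,\beta_J,1/m$ are used. ∎

### A.2 Proof of Corollary 3.2

*(a)* Conditional entropies lie in $[0,\log k]$. By Chebyshev's inequality, their average over $O(\Lambda^2)$ prefixes is within $\varepsilon/2$ of its mean with probability $5/6$. At each prefix, apply Theorem 3.1 with accuracy $\varepsilon/2$ and take the median of $O(\log\Lambda)$ runs. All these medians succeed with probability at least $5/6$.

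*(b)* By the chain rule, the entropy per token is the quantity in (a) when $\mu$ is the law of a clean prefix whose length is uniform on $\{0,\dots,l-1\}$.

To draw such prefixes we use the main result of arXiv:2612.47133. For each integer $m\ge2$, it gives an algorithm that turns samples of any unknown discrete $q$ into an exact sample from $q^m/\sum_yq(y)^m$. Its expected cost is $O_m(\mathbb E\tau)$, where $\tau$ is the first time that some label has appeared $m$ times.

For $q=q_{1/m}$, the output has law $p$. The event $U>0$ in Lemma A.1 forces an $m$-fold repeat, so each block of $O_m(k^{1-1/m})$ samples contains one with probability at least $1/2$. Hence $\mathbb E\tau=O_m(k^{1-1/m})$. Generating $O(\Lambda^2)$ prefixes token by token gives the stated cost. ∎

### A.3 Proof of Theorem 3.3

If two hypotheses have entropies more than $2\varepsilon$ apart, an $\varepsilon$-accurate estimator forces their transcripts to be at total variation distance at least $1/3$.

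*(a)* For $u\in[1/2,3/4]$, let $p_u$ give mass $1-u$ to one token $y_0$ and mass $u/(k-1)$ to every other token. For large $k$,
$$
\frac d{du}H(p_u)\ge\log\frac{k-1}3\ge\frac12\log k .
$$
Compare $u=1/2$ with $u=1/2+\xi$, where $\xi=5/\Lambda\le1/4$. The two entropies differ by more than $2\varepsilon$.

At inverse temperature $\beta\le1/T$, an answer is informative only through whether it equals $y_0$. That event has log-odds
$$
-(1-\beta)\log(k-1)-\beta\log\frac u{1-u}.
$$
Its probability is at most $2k^{-(1-1/T)}$ throughout the range of $u$, and its log-odds differ by at most $6\xi$ between the two hypotheses. The second derivative of the Bernoulli log-partition function is the variance. So Taylor's theorem bounds the KL divergence of one answer by $36\xi^2k^{-(1-1/T)}$.

The chain rule, which allows adaptive queries, and Pinsker's inequality now give $36n\xi^2k^{-(1-1/T)}\ge2/9$.

*(b)* Compare the uniform distribution with one that gives weight $1$ to a uniformly random set of $\lceil k/4\rceil$ tokens and a common small weight to the rest. If that weight is small enough, the entropies differ by more than $1\ge2\varepsilon$.

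Under either hypothesis and at any temperature, every token has probability at most $4/k$. After $i$ distinct answers, the next answer is therefore new with probability at least $1-4i/k$. By symmetry, a new answer is uniform on the unseen tokens. The two transcripts can thus be coupled to agree except with probability $\sum_{i<n}4i/k\le2n^2/k$. Hence $n\ge\sqrt{k/6}$.

*(c)* Let $r=\lfloor T\rfloor\ge2$. Suppose that $w\in(1/2,1)$ and $g\in(0,1)$ satisfy
$$
1-w+(r+1)\Big(\frac wT-g\Big)<0,\qquad1-2w+r\Big(\frac{2w}T-g\Big)<0. \tag{6}
$$
We show that $n=\lfloor k^{1-g}\rfloor$ queries do not suffice. This implies both claims. At $g=1/T$, the two expressions equal $(1-w)(1-\frac{r+1}T)$ and $(1-2w)(1-\frac rT)$. Both are negative, so (6) also holds for some $g<1/T$. For $T=5/2$ and $w=5/8$, it holds for every $g>3/8$.

*The hypotheses.* Under the null, all tokens have weight $1$. Under the alternative, each token independently has weight $1/\theta$ with probability $\theta=k^{-w}$, and weight $1$ otherwise. Let $p$ be proportional to the weights. Under the alternative, with probability $1-o(1)$, there are $(1+o(1))k^{1-w}$ heavy tokens and they carry mass $1/2+o(1)$. In that case $H(p)=(1-w/2+o(1))\log k$.

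*Reduction to one temperature.* For a token of weight $\omega$, put $Y_\beta=\omega^\beta/\mathbb E\omega^\beta$. Under the null, $Y_\beta=1$. Under the alternative, $Y_\beta$ has mean $1$, and its value on light tokens is $1/(1-\theta+\theta^{1-\beta})$. This value decreases in $\beta$ and is $1-o(1)$ for $\beta\le1/T$. So there is a known $\pi_\beta\in[0,1]$ such that, under both hypotheses,
$$
Y_\beta=\pi_\beta Y_{1/T}+1-\pi_\beta .
$$

Suppose we observe a Poisson stream in which each token arrives at rate $Y_{1/T}/k$. To answer a query at $\beta$, retain arrivals with probability $\pi_\beta$, superpose uniform tokens at total rate $1-\pi_\beta$, and return the next arrival. The answer has law $q_\beta$. The total rate is at least $3/4$, so all $n$ queries are answered by time $2n$ with probability $1-o(1)$. The counts at time $2n$ are sufficient statistics for this stream, and they are i.i.d. across tokens.

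*Comparing the counts.* Under the null, a count has law $P_0=\mathrm{Poi}(\lambda)$, where $\lambda=2n/k$. Under the alternative, its law $P_1$ is a Poisson mixture whose random rate has mean $\lambda$. With probability $\theta$ this rate is $\lambda_*\asymp k^{w/T-g}$, which is $o(1)$ by (6). Otherwise it is at most $\lambda$. Its variance is at most $\theta\lambda_*^2$.

Expand $x\mapsto e^{-x}x^j/j!$ to second order around $\lambda$. The linear term has mean zero, so
$$
|P_1(j)-P_0(j)|=O_T\big(\theta\lambda_*^{\max\{j,2\}}\big)\qquad(0\le j\le r).
$$
Both laws give mass $O_T(\lambda^{r+1}+\theta\lambda_*^{r+1})$ to $\{j>r\}$, and this is $O_T(\theta\lambda_*^{r+1})$ because $r+1>T$. Using $(\sqrt a-\sqrt b)^2\le\min\{(a-b)^2/b,\ a+b\}$, we obtain
$$
k\sum_j\Big(\sqrt{P_1(j)}-\sqrt{P_0(j)}\Big)^2=O_T\Big(\sum_{j=2}^rk^{1-2w+j(2w/T-g)}+k^{1-w+(r+1)(w/T-g)}\Big).
$$
The exponent inside the sum is affine in $j$, and it is negative at $j=0$ and at $j=r$. The last exponent is negative by (6). So the right side is $o(1)$. Squared Hellinger distance is subadditive over products, so the two count vectors are at total variation distance $o(1)$. ∎

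### A.4 Proof of Theorem 3.4

Let $b=(b_1,\dots,b_s)\in(0,1]^s$ list the inverse temperatures. Set
$$
r=\lceil2/\gamma\rceil,\qquad c_\gamma=\frac1{4\log(8r)} .
$$
All $o(1)$ terms below are uniform over sets with $s\le c_\gamma\log\log k$.

*Step 1: a coarse grid.* By Dirichlet's simultaneous approximation theorem, there are an integer $1\le Q\le(8r)^s\le(\log k)^{1/4}$ and integers $a_i\in[0,Q]$ such that
$$
\xi_i:=Qb_i-a_i\quad\text{satisfies}\quad|\xi_i|\le\frac1{8r}.
$$
Let $\mathcal N=\{\nu\cdot b:\nu\in\mathbb Z_{\ge0}^s,\ |\nu|\le r\}$, where $|\nu|=\sum_i\nu_i$. This set contains $0$, and its size $N$ is at most $(s+1)^r$.

For $0\le j\le rQ$, let $D_j$ be the closed complex disc with center $j/Q$ and radius $1/(4Q)$. These discs are disjoint, and we write $\Omega$ for their union. A node $t=\nu\cdot b$ lies within $1/(8Q)$ of the center of $D_j$ for $j=\nu\cdot a$, and
$$
Qt-j=\nu\cdot\xi. \tag{7}
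$$

Put $L=\gamma\log k/(4rQ^2)$ and $\kappa=L/8$. Then $L\ge\frac\gamma{4r}\sqrt{\log k}$, whereas $N\log(2Q)$ is bounded by a fixed power of $\log\log k$.

*Step 2: an approximate tilt.* For $\sigma\in\{0,1\}$, define
$$
M_\sigma(z)=\sum_{j=0}^{rQ}\exp\Big(L\big(jQz-j^2/2\big)+\sigma\kappa(Qz-j)\Big).
$$
This is the moment generating function of a positive measure on the points $Q(Lj+\sigma\kappa)$. For $z\in D_j$, the ratio of term $j+i$ to term $j$ has modulus at most
$$
\exp\Big(L\big(|i|/4-i^2/2+|i|/8\big)\Big)\le e^{-L|i|/8}.
$$
So on $D_j$, the function $M_\sigma$ equals its $j$th term times $1+O(e^{-L/8})$. Consequently
$$
G(z)=e^{\kappa(Qz-j)}\frac{M_0(z)}{M_1(z)}-1\qquad(z\in D_j) \tag{8}
$$
is analytic near $\Omega$, is real at real points, and satisfies $|G|=O(e^{-L/8})$ on $\Omega$.

*Step 3: making the tilt exact.* Let $P_0(z)=\sum_{i=0}^{N-1}e^{iz}$. Let $R$ be the real polynomial of degree less than $N$ with $R(e^t)=P_0(t)G(t)$ for all $t\in\mathcal N$. List the nodes as $t_1,\dots,t_N$. Newton's interpolation formula and the residue theorem give
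$$
R(x)=\sum_{i=1}^Nd_i\prod_{h<i}(x-e^{t_h}),\qquad d_i=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{P_0(z)G(z)e^z}{\prod_{h\le i}(e^z-e^{t_h})}\,dz .
$$
On the convex hull of $\Omega$ we have $\operatorname{Re}e^z\ge e^{-1/4}\cos(1/4)>1/2$. Hence, for $z\in\partial\Omega$ and $t\in\mathcal N$,
$$
|e^z-e^t|\ge\frac{|z-t|}2\ge\frac1{16Q}.
$$
The contour has length at most $\pi r$, and $|P_0(z)e^z|\le Ne^{(r+1)N}$ on it. The coefficients of each product $\prod_{h<i}(x-e^{t_h})$ have absolute sum at most $(1+e^r)^N$. So, for a constant $K_r$ depending only on $r$, every coefficient of $R$ is bounded in absolute value by
$$
\zeta=(K_rQ)^Ne^{-L/8},\qquad\text{and}\quad N\zeta=o(1).
$$

Therefore $P_1(z)=P_0(z)+R(e^z)$ has positive coefficients, all in $[1-\zeta,1+\zeta]$. Each product $M_\sigma P_\sigma$ is then the moment generating function of a positive measure on $[0,B]$, where
$$
B=2rLQ^2=\tfrac\gamma2\log k .
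$$
At the nodes, $P_1=P_0(1+G)$. By (7) and (8),
$$
(M_1P_1)(\nu\cdot b)=e^{\kappa\,\nu\cdot\xi}\,(M_0P_0)(\nu\cdot b)\qquad(|\nu|\le r). \tag{9}
$$
Taking $\nu=0$ shows that the two measures have the same total mass. Normalize them to be the laws of random variables $X_0$ and $X_1$, and define vectors $Y_\sigma\in(0,e^B]^s$ by
$$
Y_{\sigma,i}=\frac{e^{b_iX_\sigma}}{\mathbb Ee^{b_iX_\sigma}} .
$$
In a mixed moment of $Y_1$, the factors $e^{\kappa\xi_i}$ from (9) cancel between numerator and denominator. Thus
$$
\mathbb E\prod_iY_{0,i}^{\nu_i}=\mathbb E\prod_iY_{1,i}^{\nu_i}\qquad(|\nu|\le r). \tag{10}
$$

*Step 4: the entropies differ.* Under hypothesis $\sigma$, give the $k$ tokens independent logits $X^{(y)}$, each distributed as $X_\sigma$. Then
$$
H(p)=\log\sum_ye^{X^{(y)}}-\frac{\sum_yX^{(y)}e^{X^{(y)}}}{\sum_ye^{X^{(y)}}}.
$$
After division by $k\,\mathbb Ee^{X_\sigma}$, the sums $\sum_ye^{X^{(y)}}$ and $\sum_yX^{(y)}e^{X^{(y)}}$ have variances at most $e^B/k$ and $B^2e^B/k$. Put $\varphi_\sigma(z)=\log\mathbb Ee^{zX_\sigma}$, and note that $0\le\varphi_\sigma'(1)\le B$. Since $B^2e^B/k\to0$,
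$$
H(p)=\log k+\varphi_\sigma(1)-\varphi_\sigma'(1)+o(1)
$$
with probability $1-o(1)$.

The point $1$ is the center of $D_Q$. Near it, (8) gives
$$
\varphi_1(z)-\varphi_0(z)=\kappa Q(z-1)-\log(1+G(z))+\log\frac{P_1(z)}{P_0(z)}.
$$
At $z=1$, the second term and its derivative are $O(Qe^{-L/8})$, by Cauchy's estimate. The third term and its derivative are $O(N\zeta)$, because the coefficients of $P_1$ are within $\zeta$ of those of $P_0$. The entropies under the two hypotheses therefore concentrate at values that differ by
$$
\kappa Q+o(1)\ge\frac\gamma{32r}(\log k)^{3/4}-o(1)>3\sqrt{\log k}. \tag{11}
$$

*Step 5: the hypotheses are indistinguishable.* Let $n=\lfloor k^{1-\gamma}\rfloor$ and $\lambda=2n/k$. Let $Y^{(y)}$ be the vector associated with the logit $X^{(y)}$. Given the logits, reveal independent counts
$$
N_{y,i}\sim\mathrm{Poi}\big(\lambda Y_i^{(y)}\big)\qquad(y\in V,\ 1\le i\le s).
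$$
For each $i$, Chebyshev's inequality gives $\sum_yY_i^{(y)}\ge3k/4$ except with probability $16e^B/k$. In that case $\sum_yN_{y,i}\ge n$ except with probability $6/n$. So all $s$ totals are at least $n$ with probability $1-o(1)$.

Given the logits and the totals, listing the counted tokens in random order yields independent samples from each $q_{b_i}$. The counts therefore simulate any adaptive $n$-query estimator, except with probability $o(1)$.

Under either hypothesis, the count vectors of different tokens are i.i.d. In multi-index notation, one such vector equals $\nu$ with probability
$$
\mathbb E\Big[e^{-\lambda\|Y_\sigma\|_1}\frac{(\lambda Y_\sigma)^\nu}{\nu!}\Big]=\sum_{h\ge0}\mathbb E\Big[\frac{(-\lambda\|Y_\sigma\|_1)^h}{h!}\,\frac{(\lambda Y_\sigma)^\nu}{\nu!}\Big].
$$
By (10), the terms with $h+|\nu|\le r$ agree under the two hypotheses. Also $\lambda\|Y_\sigma\|_1\le u:=2sk^{-\gamma/2}=o(1)$. Summed over $\nu$ and $h$, the absolute values of the remaining terms total at most
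$$
\sum_{j>r}\frac{(2u)^j}{j!}\le(2u)^{r+1}.
$$
Since $r\ge2/\gamma$, the total variation distance between the two full count arrays is at most
$$
k\,(4s)^{r+1}k^{-\gamma(r+1)/2}\le(4s)^{r+1}k^{-\gamma/2}=o(1).
$$

Suppose an estimator had error at most $\sqrt{\log k}$ with probability at least $2/3$ for every $p$. By (11), thresholding its output would identify the hypothesis with probability $2/3-o(1)$ in both cases. This contradicts the bound on total variation. ∎
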